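# All-Pass Self-Attention via AttnScale: The Exact Trade-off between Head Dimension and Logit Size

Claude

*Autonomous unpublished manuscript*

## Abstract

AttnScale (Wang et al., 2022) amplifies the high-pass part of a self-attention matrix, with the aim of turning a low-pass filter into an all-pass one. However, the logits of a head have rank at most its dimension $r$, which is far below the number $n$ of tokens. We ask how large $r$ must be for this aim to be attainable. For logits in $[-\alpha,\alpha]$, we prove that the least dimension of an **exactly all-pass** head is $(\tau+o(1))n$, where
$$\tau=\frac{4K}{(K+1)^2},\qquad K=\frac{e^{2\alpha}-1}{2\alpha}.$$
This follows from a characterization of the attainable magnitude responses. The $r$ largest gains of any head carry at least a fraction $\tau$ of the total squared gain, and asymptotically **this is the only constraint**. When the logits may grow like $\log n$, we also construct exactly all-pass heads of dimension $O(n^{2/3})$.

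## 1 Introduction

Deep Vision Transformers tend to make their tokens alike (Dong et al., 2021). Wang et al. (2022) explained this by showing that a softmax attention matrix $A$ is a low-pass filter. Their remedy, AttnScale, replaces $A$ by
$$\hat A=J+(1+\omega)(A-J),\qquad J=\mathbf 1\mathbf 1^T/n,$$
with a trainable scalar $\omega$. They propose that $\hat A$ can act as any type of filter, an all-pass filter in particular, and support this with plots from trained models.

The scalar $\omega$ multiplies all high-frequency gains by the same factor. The shape of the response must therefore come from the logits, and these have low rank. This raises a question that, to our knowledge, has not been studied: *which responses can an AttnScale head of a given dimension have, and when can it be all-pass?*

Two simple considerations suggest that narrow heads cannot be all-pass. The obvious solution $\hat A=I$ needs $r\ge n-1$. Also, orthogonality imposes about $n^2/2$ equations on $2nr-r^2$ parameters, which points to a barrier at $r\approx0.29n$. We show that there is no such barrier. The true threshold is $\tau n$, and $\tau\sim8\alpha e^{-2\alpha}$ for large $\alpha$.

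The paper makes three contributions.

- We prove an energy inequality for the gains of a softmax head. It holds for every input, every choice of weights and every $n$, and its constant is optimal (Theorem 1).
- We prove a converse. For every response with finitely many gain levels, the inequality gives the least head dimension up to $o(n)$, and the gains are attained exactly (Theorem 2). This settles the all-pass case and every bound on the condition number (Corollary 3).
- We construct exactly all-pass heads of dimension $O(n^{2/3})$ with logits of size $O(\log n)$, for every $n$ (Theorem 4).

## 2 Which Filters Can a Narrow Head Realize?

### 2.1 Notation and Preliminaries

We write $f[M]$ for the entrywise application of $f$ to a matrix $M$, and $J_m=\mathbf 1\mathbf 1^T/m$. Logarithms are natural and $n\ge2$. For $\alpha>0$ we put
$$\Delta=2\alpha,\qquad K=\frac{e^\Delta-1}{\Delta}>1,\qquad \tau=\frac{4K}{(K+1)^2}\in(0,1).$$

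**Attention heads.** A head of dimension $r$ computes the row-wise softmax $A=\operatorname{softmax}(P)$ of the logits $P=XW_Q(XW_K)^T/\sqrt r$, where $W_Q$ and $W_K$ have $r$ columns. Thus $\operatorname{rank}P\le r$. Conversely, every $P$ of rank at most $r$ arises from tokens of width $2r$ that store its two factors. We therefore identify head dimension with $\operatorname{rank}P$. As in Wang et al. (2022), $\alpha$ is a bound on $\max_{i,j}|P_{ij}|$.

**Filters.** The direct-current (DC) component of a signal $z$ is $Jz$. The high-frequency signals form the space $\mathbf 1^\perp$. Since $\hat A\mathbf 1=\mathbf 1$, only the action on $\mathbf 1^\perp$ is at issue.

**Definition 1.** The *gains* $\sigma_1\ge\dots\ge\sigma_{n-1}$ of $\hat A$ are the singular values of its restriction $\mathbf 1^\perp\to\mathbb R^n$. The filter is *all-pass* if $\|\hat Az\|_2=\|z\|_2$ for all $z\in\mathbb R^n$.

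For a convolution these are the usual notions: the gains are the magnitudes of the frequency response away from DC.

**Definition 2.** A *profile* is a nonincreasing step function $g$ on $[0,1]$, taking values $g_1>\dots>g_k\ge0$ on intervals of lengths $\pi_1,\dots,\pi_k>0$, with $g_1>0$. Its *threshold* $\delta_K(g)$ is the unique $\delta$ such that
$$\int_0^\delta g^2=\frac{4K}{(K+1)^2}\int_0^1g^2 .$$

### 2.2 One Energy Inequality Is the Only Constraint

Softmax can raise the rank of a matrix. Our first result limits how much energy the new directions can receive.

**Theorem 1** (energy inequality). *Suppose that $\operatorname{rank}P\le r\le n-1$ and that each row of $P$ lies in an interval of length $2\alpha$. Then, for every $\omega$,*
$$\sum_{i\le r}\sigma_i^2\ \ge\ \tau\sum_{i\le n-1}\sigma_i^2 .$$

The proof, in Appendix B.1, is a short argument of Kantorovich type. It treats each row separately, so one might expect further constraints from the interaction between rows. Our main result is that asymptotically there are none.

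**Theorem 2** (least head dimension of a response). *Fix $\alpha>0$ and a profile $g$. Let $m_i(n)$ be integers with $\sum_im_i(n)=n-1$ and $m_i(n)/n\to\pi_i$. Let $r(n)$ be the least rank of a matrix $P\in[-\alpha,\alpha]^{n\times n}$ such that, for some $\omega$, the filter $\hat A$ has each gain $g_i$ with multiplicity exactly $m_i(n)$. Such matrices exist for all large $n$, and*
$$\lim_{n\to\infty}\frac{r(n)}n=\delta_K(g).$$
*The limit is unchanged if $A$ is required to be doubly stochastic.*

For example, an ideal filter that passes a fraction $\pi$ of the directions and blocks the rest needs dimension $(\pi\tau+o(1))n$. Section 3.1 describes the construction, and Appendix B.5 completes the proof.

**Corollary 3** (all-pass and well-conditioned heads). *For $\kappa\ge1$, let $r_\kappa(n)$ be the least rank of $P\in[-\alpha,\alpha]^{n\times n}$ for which some $\hat A$ has condition number at most $\kappa$. Put*
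$$\delta_\kappa=\frac{4K}{4K+\kappa^2(K-1)^2}.$$
*Then $r_\kappa(n)\ge\delta_\kappa(n-1)$ for every $n$, and $r_\kappa(n)/n\to\delta_\kappa$. The case $\kappa=1$ is the all-pass case, and $\delta_1=\tau$.*

In particular, the constant in Theorem 1 cannot be increased for any $\alpha$. If the logits may grow, the saving in dimension becomes polynomial.

**Theorem 4** (sublinear all-pass heads). *For every $n$ there is an all-pass AttnScale head with*
$$r\le33n^{2/3}+21,\qquad \alpha\le\tfrac23\log n+4 .$$
*If $n=(q+1)(q^2+q+1)$ for a prime power $q$, then $r\le2q^2+2q+1$ suffices.*

### 2.3 Other Mechanisms and the All-Pass Threshold

**Does FeatScale lower the threshold?** No. On one channel, and apart from the value projection, the second method of Wang et al. (2022) applies $M=(1+s)JA+(1+t)(I-J)A$. Suppose $M$ is a nonzero multiple of an orthogonal matrix. From $M\mathbf 1=(1+s)\mathbf 1$ we get $s\ne-1$ and $\mathbf 1^TM=(1+s)\mathbf 1^T$. Hence $JA=J$, and $M$ is a multiple of an all-pass AttnScale filter.

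**Can queries and keys be tied?** Only if $r\ge n-1$. When $W_Q=W_K$, the Schur product theorem makes $\exp[P]$ positive semidefinite, so $A$ has nonnegative real eigenvalues. If $\hat A$ is all-pass, then $A$ preserves $\mathbf 1^\perp$ and acts there as a multiple of an orthogonal map. Together these give $A=J+c(I-J)$ with $c>0$. Thus $P=bI+u\mathbf 1^T$ with $b\neq0$, which has rank at least $n-1$.

**Do several heads lower the threshold?** Yes, if they share their values. Index $n=m^H$ tokens by words of length $H$. Let the logit of head $h$ be $\beta_h$ times the number of agreeing letters, for distinct $\beta_1,\dots,\beta_H>0$. This has rank at most $Hm$, and
$$A_h=\big(J_m+\theta_h(I-J_m)\big)^{\otimes H}$$
with distinct $\theta_h>0$. Solve the Vandermonde system $\sum_hc_h\theta_h^j=1$ for $1\le j\le H$, and set $1+\omega_h=Hc_h$. Then $\frac1H\sum_h\hat A_h=I$, however small the $\beta_h$ are. Our threshold thus concerns a single head, which is where AttnScale is applied.

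### 2.4 Comparison with Earlier Theory

Theorem 3 of Wang et al. (2022) bounds the amplification of the high-frequency component in terms of $\alpha$ and $n$. It does not involve the rank of the logits and does not compare different gains.

The closest precedent for Theorem 1 is the work of Hayase et al. (2025). For Gaussian weights, orthonormal tokens and inverse temperature $\beta$, they show that the rescaled matrix $A-J$ has the limiting singular value law of a multiple of the logits plus independent noise. The linear term carries a share $\beta^2/(e^{\beta^2}-1)$ of the energy. That result identifies the spectrum of one random ensemble. Theorem 1 bounds the corresponding share for all heads with bounded logits, and Theorem 2 determines which profiles can occur.

Bhojanapalli et al. (2020) realize any positive stochastic matrix with head dimension $n$. With large logits, dimension two already gives an invertible attention matrix close to the identity (Wong, 2025), and logarithmic dimension approximates sparse patterns (Likhosherstov et al., 2021). These results give neither exact orthogonality in low dimension nor the optimal dependence on the logit bound.

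## 3 Building the Filters

### 3.1 Bounded Logits: Design with Signs, Then Remove Them

The construction has three stages. First we replace the exponential by an odd function. Signs then pass through the nonlinearity, so an orthogonal design (Geramita and Seberry, 1979) can merge many signals into one matrix in which their power spectra add. Since the number of signals is unlimited, every frequency can be corrected exactly.

**Proposition 5** (signed design). *Let $\phi:[-\Delta,\Delta]\to\mathbb R$ be odd and continuous, with $\phi'(0)=1$ and $K':=\phi(\Delta)/\Delta>1$. For every profile $g$ and $\varepsilon>0$ there are $m$, $\lambda>0$ and $Q\in[-\Delta,\Delta]^{m\times m}$ such that:*

1. *$\operatorname{rank}Q\le(\delta_{K'}(g)+\varepsilon)m$;*
2. *every singular value of $\phi[Q]$ is one of the numbers $\lambda g_i$, and $\lambda g_i$ occurs at most $(1+\varepsilon)\pi_im$ times.*

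Next we return to the exponential. Each entry is replaced by a sparse positive pattern minus its mean, and its sign is stored in a Gauss sum. The patterns are the quadratic chirps used for mutually unbiased bases (Wootters and Fields, 1989). For an odd prime $\ell$, let $\phi_\ell$ be the odd function with
$$\phi_\ell(s)=\frac{\ell(e^s-1)}{\ell-1+e^s}\qquad(s\ge0).$$

**Lemma 6** (sign removal). *For every $Q\in[-\Delta,\Delta]^{m\times m}$ there are a power $q$ of $\ell$ and a real matrix $B$ of order $mq\ell$ such that:*

1. *all row and column sums of $B$ vanish;*
2. *the entries of $\mathbf 1\mathbf 1^T+B$ lie in an interval $[c,ce^\Delta]$ with $c<1<ce^\Delta$;*
3. *the singular values of $B$ are those of $\sqrt q\,\phi_\ell[Q]$, each repeated $(\ell-1)q$ times, together with $mq$ zeros;*
4. *$\operatorname{rank}\log[\mathbf 1\mathbf 1^T+B]\le(\ell-1)q\operatorname{rank}Q+m$.*

Finally we replace the unwanted zeros and reach every large $n$. We use a randomly rotated dilation in the manner of Halmos (1950).

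**Lemma 7** (completion). *Let $g$ and $m_i(n)$ be as in Theorem 2, and let $B$ of order $n_0$ satisfy items 1 and 2 of Lemma 6. Suppose its singular values consist of $b_i\le(1+\varepsilon)\pi_in_0$ copies of each $\lambda g_i$, where $\lambda>0$, and $\nu$ further zeros, where $1\le\nu\le\varepsilon n_0$. Put $\rho=\operatorname{rank}\log[\mathbf 1\mathbf 1^T+B]$. Then for all large $n$ the gains in Theorem 2 are attained by some $P\in[-\alpha,\alpha]^{n\times n}$ with doubly stochastic softmax and*
$$\operatorname{rank}P\le(\rho/n_0+4\varepsilon)n+2n_0+1 .$$

### 3.2 Growing Logits: All-Pass Heads from Projective Planes

For Theorem 4, the tokens are the incident point–line pairs of a projective plane. The relations "same point" and "same line" generate the six-dimensional Hecke algebra of the plane (see Kilmoyer and Solomon, 1973). This algebra contains a one-parameter family of rotations. Along that family, the logits are a multiple of the identity plus a matrix of rank $O(n^{2/3})$. We choose the angle so that the multiple vanishes. Appendix B.7 gives the calculation directly.

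### 3.3 Discussion

**How large must $\omega$ be?** Each row of $nA$ has mean $1$ and lies in some interval $[c,ce^{2\alpha}]$. Its variance is therefore at most $(1-c)(ce^{2\alpha}-1)\le\sinh^2\alpha$. So $\|A-J\|_F\le\sinh\alpha$, and every all-pass head has $|1+\omega|\ge\sqrt{n-1}/\sinh\alpha$.

**What do the constructions not provide?** Theorem 2 prescribes the gains but not the singular vectors. Its proof also needs extremely large $n$, whereas the lower bounds and Theorem 4 apply at every size. We make no claim that training finds these heads.

## 4 Related Work

**Spectra of attention.** Noci et al. (2023) and Nait Saada et al. (2025) centre the attention matrix to improve signal propagation. Li and Yao (2026) study its singular values for isotropic random logits. Zhang and Martens (2026) obtain orthogonal attention by replacing softmax with the matrix exponential of a skew-symmetric matrix. The filters in Theorem 4 are such exponentials too, but a softmax with low-rank logits produces them.

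**Rank and softmax.** Limitations of low-rank logits appear in Yang et al. (2018) and Amsel et al. (2024). Lee (2026) studies how truncating the logit matrix perturbs attention. Alman and Song (2023) and Sui et al. (2026) bound the rank needed to approximate attention to small error. Those bounds grow rapidly with $r$ and do not address the regime $r=\Theta(n)$ of our threshold.

## 5 Numerical Values

We ran no experiments. The table evaluates the threshold in Corollary 3.

| logit bound $\alpha$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| all-pass threshold $\tau$ | 0.726 | 0.258 | 0.0579 | 0.0107 | 0.0018 |

An all-pass head of dimension $64$ needs $\alpha>1.8$ on $197$ tokens, $\alpha>2.5$ on $577$ tokens, and $\alpha>3.7$ on $4097$ tokens. Conversely, Theorem 4 with $q=5$ gives an all-pass head of dimension at most $61$ on $186$ tokens.

## 6 Conclusion

AttnScale can make a narrow softmax head exactly all-pass. Under a fixed logit bound, one energy inequality determines the asymptotic head dimension needed for this and for every other profile. Without a logit bound, dimension $O(n^{2/3})$ suffices. We do not know whether the exponent $2/3$ is optimal.

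## Appendix A: More Preliminaries

**Walsh expansions.** On a finite $\mathbb F_2$-space $G$ with its standard dot product, put $\chi_\xi(x)=(-1)^{\xi\cdot x}$ and write $f=\sum_\xi\hat f(\xi)\chi_\xi$. Then $\sum_xf(x)^2=|G|\sum_\xi\hat f(\xi)^2$. The symmetric matrix $C(f)=(f(x+y))_{x,y}$ has eigenvectors $\chi_\xi$ with eigenvalues $|G|\hat f(\xi)$.

**Concentration.** Let $Z$ be a function of $N$ independent variables, and suppose that changing one variable changes $Z$ by at most $c$. Then $\Pr(|Z-\mathbb EZ|\ge t)\le2e^{-2t^2/(Nc^2)}$ (McDiarmid, 1989). If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $\|v\|_2\le1$, then $\Pr(|\langle u,v\rangle|\ge t)\le2e^{-Dt^2/2}$.

**Character sums** (Lidl and Niederreiter, 1997, Chapter 5). Let $q$ be a power of an odd prime $\ell$. Let $\chi$, without a subscript, be the quadratic character of $\mathbb F_q$, and put $\psi(x)=e^{2\pi i\operatorname{Tr}(x)/\ell}$. There is a number $\mathfrak g$ of modulus $\sqrt q$ such that, for $a\ne0$,
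$$\sum_{x\in\mathbb F_q}\psi(ax^2+xy)=\chi(a)\,\mathfrak g\,\psi\!\left(-\frac{y^2}{4a}\right).\tag{1}$$
We also use a standard consequence of Weil's bound, as in Graham and Spencer (1971). For distinct $v_1,\dots,v_m\in\mathbb F_q$ and any signs $h_1,\dots,h_m$,
$$\#\{u\in\mathbb F_q:\chi(u-v_b)=h_b\text{ for all }b\}=2^{-m}q+O_m(\sqrt q).\tag{2}$$

## Appendix B: Deferred Proofs

### B.1 Proof of Theorem 1

The function $h(v)=(e^v-1)/v=\int_0^1e^{tv}dt$ is increasing and log-convex. Hence $h(v+\Delta)/h(v)\le h(\Delta)/h(0)=K$ for $v\le0$.

Fix a row $i$. Put $v_j=\log(nA_{ij})$ and $b_j=nA_{ij}-1=h(v_j)v_j$. The minimum $v_*$ of the $v_j$ is at most $0$, and all $v_j$ lie in $[v_*,v_*+\Delta]$. Thus $h(v_j)\in[h(v_*),Kh(v_*)]$. With $c_i=2Kh(v_*)/(K+1)$ we obtain
$$|b_j-c_iv_j|=\Big|1-\frac{c_i}{h(v_j)}\Big|\,|b_j|\le\frac{K-1}{K+1}|b_j|.$$

Project the vector $b-c_iv$ onto $\mathbf 1^\perp$. The projection fixes $b$, and it sends $v$ to the $i$-th row of $P(I-J)$. Summing over rows, with $D=\operatorname{diag}(c_i/n)$, gives
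$$\|A-J-DP(I-J)\|_F^2\le\Big(\frac{K-1}{K+1}\Big)^2\|A-J\|_F^2=(1-\tau)\|A-J\|_F^2 .$$
The matrix $DP(I-J)$ has rank at most $r$. Since $(A-J)\mathbf 1=0$, the singular values of $(1+\omega)(A-J)$ are the gains and one zero. The Eckart–Young theorem now gives $\sum_{i>r}\sigma_i^2\le(1-\tau)\sum_i\sigma_i^2$. ∎

### B.2 Proof of Proposition 5

Fix $\delta$ with $\delta_{K'}(g)<\delta<\delta_{K'}(g)+\varepsilon$, so close to the left endpoint that $\mu_{\rm out}:=\int_\delta^1g^2>0$. Put $\mu_{\rm in}=\int_0^\delta g^2$. Then $g(\delta)>0$, and the definition of the threshold gives
$$\frac{\mu_{\rm in}}{\mu_{\rm out}}>\frac{4K'}{(K'-1)^2}.\tag{3}$$

**Step 1: one nearly extremal signal.** Let $F$ be an $\mathbb F_2$-space of size $M$. Include each point in a set $\Lambda_0$ independently with probability $1/(K'+1)$. By concentration and a union bound, we can choose $\Lambda_0$ so that, as $M\to\infty$,
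$$\frac{|\Lambda_0|}M\to\frac1{K'+1},\qquad\max_{x\ne0}\frac1M\Big|\sum_{\eta\in\Lambda_0}\chi_\eta(x)\Big|\to0 .$$
Let
$$p_0=\frac\Delta{|\Lambda_0|}\sum_{\eta\in\Lambda_0}\chi_\eta,\qquad u_0=\phi\circ p_0 .$$
We have $|p_0|\le p_0(0)=\Delta$ and $\max_{x\ne0}|p_0(x)|\to0$. Also $\sum_xp_0(x)^2=M\Delta^2/|\Lambda_0|$ is bounded. Since $\phi'(0)=1$,
$$u_0=p_0+(K'-1)\Delta\,1_{\{0\}}+e,\qquad\sum_xe(x)^2\to0 .$$
After multiplication by $M/\Delta$, the Walsh coefficients of $u_0-e$ are $2K'+o(1)$ on $\Lambda_0$ and $K'-1$ elsewhere. Let $E_{\rm in}$ and $E_{\rm out}$ be the sums of $\hat u_0^2$ over $\Lambda_0$ and over its complement. By Parseval's identity,
$$\frac{ME_{\rm in}}{\Delta^2}\to\frac{4K'^2}{K'+1},\qquad\frac{ME_{\rm out}}{\Delta^2}\to\frac{K'(K'-1)^2}{K'+1}.$$
By (3), we may now fix $M$ so that $E_{\rm out}>0$ and
$$\gamma:=\frac{E_{\rm in}\,\mu_{\rm out}}{E_{\rm out}\,\mu_{\rm in}}<1 .$$

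**Step 2: approximating the target spectrum.** Let $G$ be an $\mathbb F_2$-space of large size $N$. Give its points independent uniform labels $t_\xi\in[0,1]$, and put
$$\Lambda=\{\xi:t_\xi\le\delta\},\qquad w(\xi)=g(t_\xi)^2 .$$
Call $p:G\to[-\Delta,\Delta]$ *admissible* if $\hat p$ is supported in $\Lambda$. Its *power* is $S_p(\xi)=\widehat{\phi\circ p}(\xi)^2$. We seek a finite list of admissible signals whose powers sum to a positive multiple of $w$.

With probability tending to one as $N\to\infty$, the following hold.

- (a) $|\Lambda|\le(\delta_{K'}(g)+\varepsilon)N$, and $w$ takes each value $g_i^2$ at most $(1+\varepsilon)\pi_iN$ times.
- (b) Every $\xi\in G$ is the sum of at least $\delta^3N^2/2$ ordered triples from $\Lambda$.

Here (a) is the law of large numbers. In (b), each count has mean at least $\delta^3N^2$ and changes by at most $3N$ with one label, so McDiarmid's inequality and a union bound apply.

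Let $\mathcal I$ be the set of injective affine maps $F\to G$. For $\iota(\eta)=L\eta+\xi_0$ in $\mathcal I$, put $p_\iota(x)=\chi_{\xi_0}(x)p_0(L^Tx)$. Because $\phi$ is odd,
$$p_\iota=\sum_\eta\hat p_0(\eta)\chi_{\iota(\eta)},\qquad\phi\circ p_\iota=\sum_\eta\hat u_0(\eta)\chi_{\iota(\eta)}.$$
Set $w_\eta=w1_\Lambda$ for $\eta\in\Lambda_0$, and $w_\eta=w1_{G\setminus\Lambda}$ otherwise. Define
$$\Pi=\mu_{\rm in}^{|\Lambda_0|}\mu_{\rm out}^{M-|\Lambda_0|},\qquad c_\iota=\frac{N\mu_{\rm out}}{|\mathcal I|\,\Pi E_{\rm out}}\prod_{\eta\in F}w_\eta(\iota(\eta)).$$
If $c_\iota>0$, then $\iota(\Lambda_0)\subset\Lambda$, so $p_\iota$ is admissible.

Let $Z_{\eta,\xi}$ be the average of $\prod_{\eta'\ne\eta}w_{\eta'}(\iota(\eta'))$ over the $|\mathcal I|/N$ maps with $\iota(\eta)=\xi$. Then
$$V(\xi):=\sum_\iota c_\iota S_{p_\iota}(\xi)=\frac{\mu_{\rm out}}{\Pi E_{\rm out}}\sum_\eta\hat u_0(\eta)^2\,w_\eta(\xi)\,Z_{\eta,\xi}.$$
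By injectivity and independence, $\mathbb EZ_{\eta,\xi}$ equals $\Pi/\mu_{\rm in}$ for $\eta\in\Lambda_0$ and $\Pi/\mu_{\rm out}$ otherwise. The label of $\xi$ does not affect $Z_{\eta,\xi}$. Any other point lies in the image of a fraction $(M-1)/(N-1)$ of the averaged maps, because the affine group of $G$ is 2-transitive. So one label changes $Z_{\eta,\xi}$ by $O(1/N)$.

By McDiarmid's inequality, all $MN$ of these averages are within a factor $1+o(1)$ of their means with probability tending to one. Thus, uniformly, $V=(1+o(1))w$ off $\Lambda$ and $V=(1+o(1))\gamma w$ on $\Lambda$. Given any $\zeta>0$, we can therefore fix $N$ and the labels, and slightly reduce all $c_\iota$ by a common factor, so that (a) and (b) hold and
$$(1-\zeta)w\le V\le w\ \text{ off }\Lambda,\qquad V\le\gamma w\ \text{ on }\Lambda.\tag{4}$$

**Step 3: making the spectrum exact.** For signs $x_1,x_2,x_3$ and $0\le s\le\Delta/3$,
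$$\phi\big(s(x_1+x_2+x_3)\big)=a(s)(x_1+x_2+x_3)+b(s)x_1x_2x_3,\tag{5}$$
where $a(s)=(\phi(3s)+\phi(s))/4$ and $b(s)=(\phi(3s)-3\phi(s))/4$.

There is an $s_0\le\Delta/3$ with $b(s_0)\ne0$. Otherwise $\phi(\Delta)=3^j\phi(3^{-j}\Delta)\to\Delta$, contrary to $K'>1$. By continuity, any $y\ge0$ is a sum of at most $1+y/b(s_0)^2$ numbers $b(s)^2$ with $s\in[0,s_0]$. Put
$$C_0=\frac{6g_1^2\max_{s\le s_0}a(s)^2}{\delta^3b(s_0)^2}.$$
This does not depend on $N$. Apply Step 2 with a $\zeta$ such that $C_0\zeta<(1-\gamma)g(\delta)^2$. From now on $N$ is fixed, $T\to\infty$, and implied constants may depend on $N$.

Start the list with $\lfloor Tc_\iota\rfloor$ copies of each $p_\iota$. By (4), its total power is at most $\gamma Tw$ on $\Lambda$. At $\xi\notin\Lambda$, it falls short of $Tw(\xi)$ by an amount
$$0\le D(\xi)\le\zeta g_1^2T+O(1).$$
Divide $D(\xi)$ equally among the ordered triples $(\xi_1,\xi_2,\xi_3)\in\Lambda^3$ with sum $\xi$. The members of such a triple are distinct, since $\xi\notin\Lambda$. By (5), the admissible signal $s(\chi_{\xi_1}+\chi_{\xi_2}+\chi_{\xi_3})$ has power $b(s)^2$ at $\xi$, power $a(s)^2$ at each $\xi_i$, and none elsewhere. By (b), we can supply the share of each triple exactly with at most
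$$1+\frac{2D(\xi)}{\delta^3N^2b(s_0)^2}$$
such signals.

The total power now equals $Tw$ off $\Lambda$. A point of $\Lambda$ belongs to at most $3N^2$ ordered triples, so the total power there is at most $\gamma Tw+C_0\zeta T+O(1)$. Since $w\ge g(\delta)^2$ on $\Lambda$, this is less than $Tw$ for large $T$. Fix such a $T$.

For $\xi\in\Lambda$ and $0\le s\le\Delta$, the admissible signal $s\chi_\xi$ has power $\phi(s)^2$ at $\xi$ and none elsewhere. By continuity, finitely many of these fill the remaining deficits exactly. We obtain admissible signals $p_1,\dots,p_h$ with $\sum_iS_{p_i}=Tw$.

**Step 4: merging the signals.** Take the Jordan–Wigner matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(h-i)},\qquad 1\le i\le h.$$
They are symmetric signed permutation matrices with disjoint supports. They anticommute and square to $I$. Put $Q=\sum_i\Gamma_i\otimes C(p_i)$, of order $m=2^hN$.

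The entries of $Q$ lie in $[-\Delta,\Delta]$. Its range lies in $\mathbb R^{2^h}\otimes\operatorname{span}\{\chi_\xi:\xi\in\Lambda\}$, so $\operatorname{rank}Q\le2^h|\Lambda|$. Oddness and disjointness of supports give $\phi[Q]=\sum_i\Gamma_i\otimes C(\phi\circ p_i)$. This matrix is symmetric. As the matrices $C(\cdot)$ commute,
$$\phi[Q]^2=I\otimes\sum_iC(\phi\circ p_i)^2 .$$
The singular values of $\phi[Q]$ are therefore $N\sqrt T\,g(t_\xi)$ for $\xi\in G$, each repeated $2^h$ times. Both claims follow from (a). ∎

### B.3 Proof of Lemma 6

Let $h_{ab}\in\{\pm1\}$ be the sign of $Q_{ab}$, with $h_{ab}=1$ if $Q_{ab}=0$. By (2), for a large power $q$ of $\ell$ there are $u_a,v_b\in\mathbb F_q$ with $\chi(u_a-v_b)=h_{ab}$ for all $a,b$.

For $d\in\mathbb F_q^*$, define a convolution matrix on $\mathbb F_q\times\mathbb F_\ell$ by
$$T_d\big((x,z),(x',z')\big)=1\big\{z-z'=\operatorname{Tr}((x-x')^2/d)\big\}-\frac1\ell .$$
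Its eigenvalue at the frequency $(y,t)\in\mathbb F_q\times\mathbb F_\ell$ is $0$ if $t=0$. If $t\ne0$, then by (1) it is
$$\sum_x\psi(tx^2/d+xy)=\chi(t)\chi(d)\,\mathfrak g\,\psi\!\left(-\frac{dy^2}{4t}\right).$$

For a real $m\times m$ matrix $M$, let $\mathcal L(M)$ be the block matrix with blocks $h_{ab}M_{ab}T_{u_a-v_b}$. The Fourier transform splits $\mathcal L(M)$ unitarily into one $m\times m$ matrix per frequency. This matrix is zero for $t=0$. For $t\ne0$ the signs cancel, and it equals
$$\chi(t)\,\mathfrak g\ \operatorname{diag}\!\Big(\psi\big(\tfrac{-u_ay^2}{4t}\big)\Big)\,M\,\operatorname{diag}\!\Big(\psi\big(\tfrac{v_by^2}{4t}\big)\Big).$$
Both diagonal matrices are unitary. So $\mathcal L(M)$ has the singular values of $\sqrt qM$, each repeated $(\ell-1)q$ times, and $mq$ further zeros.

Take $B=\mathcal L(\phi_\ell[Q])$. Item 3 follows at once, and item 1 holds because each $T_d$ has zero row and column sums.

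Consider an entry in block $(a,b)$. Write $s=|Q_{ab}|$, and let $\theta\in\{0,1\}$ be the value of the indicator in $T_{u_a-v_b}$. The corresponding entry of $\mathbf 1\mathbf 1^T+B$ is
$$1+\phi_\ell(s)\Big(\theta-\frac1\ell\Big)=\frac{\ell e^{s\theta}}{\ell-1+e^s}.$$
This proves item 2 with $c=\ell/(\ell-1+e^\Delta)$. The logarithm of the entry is $s(\theta-1/\ell)$ plus a function of $s$ alone. Hence $\log[\mathbf 1\mathbf 1^T+B]-\mathcal L(Q)$ is constant on each block and has rank at most $m$. This proves item 4. ∎

### B.4 Proof of Lemma 7

Put $j=\lfloor n/((1+2\varepsilon)n_0)\rfloor$, $n_1=jn_0$ and $n_2=n-n_1$. Then $2\varepsilon n_1\le n_2\le2\varepsilon n+n_0$. Split $\mathbb R^n=\mathbb R^{n_1}\oplus\mathbb R^{n_2}$, and let $V_1,V_2$ be the spaces of zero-sum vectors in the two summands.

Let $B_1=I_j\otimes B$, extended by zero to $\mathbb R^n$. It maps $V_1$ into itself and vanishes on $V_1^\perp$. On $V_1$, its singular values are $jb_i$ copies of each $\lambda g_i$ and $z=j\nu-1$ further zeros. Note that $z\le n_2-1$. Let $x_1,\dots,x_z$ and $y_1,\dots,y_z$ be the left and right singular vectors of these further zeros.

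For large $n$ we have $jb_i\le m_i(n)$ for all $i$. To reach $m_i(n)$ copies of each $\lambda g_i$, we need $(n-1)-(n_1-1-z)=n_2+z$ more values. List them as
$$s_0,\ s_1,\dots,s_{n_2-1},\ s'_1,\dots,s'_z .$$
Take independent uniformly random orthonormal bases $(e_i)$ and $(f_i)$ of $V_2$, and set
$$R=B_1+\sum_{i=1}^z\big(s_ix_if_i^T+s_i'e_iy_i^T\big)+\sum_{i=z+1}^{n_2-1}s_ie_if_i^T .$$
This extends the singular value decomposition of $B_1$. On $V_1\oplus V_2$, the matrix $R$ therefore has all the required values except $s_0$.

Each entry of $R$ outside the first diagonal block is an inner product of two independent vectors in $\mathbb R^{n_2-1}$. One is uniform on a sphere of radius at most $1$, and the other has norm at most $\lambda g_1$. By concentration and a union bound, we can fix the bases so that all these entries are $o(1)$. Define
$$E=\Big(1-\frac{s_0}{n_1}\Big)\mathbf 1\mathbf 1^T+s_0\operatorname{diag}(J_{n_1},J_{n_2})+R .$$
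The first diagonal block of $E$ is $\mathbf 1\mathbf 1^T+I_j\otimes B$, and all other entries are $1+o(1)$. So for large $n$ every entry lies in $[c,ce^\Delta]$. All row and column sums equal one number $Z>0$. The space $\mathbf 1^\perp$ is the orthogonal sum of $V_1\oplus V_2$, where $E$ acts as $R$, and a line, where $E$ acts as the scalar $s_0$.

Let $P=\log[E]-(\alpha+\log c)\mathbf 1\mathbf 1^T$. Its entries lie in $[-\alpha,\alpha]$, and $\operatorname{softmax}(P)=E/Z$ is doubly stochastic. With $1+\omega=Z/\lambda$, the gains are exactly as prescribed. The first diagonal block of $\log[E]$ is $I_j\otimes\log[\mathbf 1\mathbf 1^T+B]$. Therefore
$$\operatorname{rank}P\le j\rho+2n_2+1\le(\rho/n_0+4\varepsilon)n+2n_0+1 .\qquad∎$$

### B.5 Proof of Theorem 2

Fix $\varepsilon>0$. We have $\phi_\ell'(0)=1$, and $K_\ell:=\phi_\ell(\Delta)/\Delta\to K$ as $\ell\to\infty$. The threshold is continuous in $K$. Choose an odd prime $\ell\ge1/\varepsilon$ with $K_\ell>1$ and $\delta_{K_\ell}(g)\le\delta_K(g)+\varepsilon$.

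Apply Proposition 5 to $\phi_\ell$, and then Lemma 6 to the resulting $Q$. We obtain a matrix $B$ of order $n_0=mq\ell$ that satisfies the hypotheses of Lemma 7, with
$$\nu=mq\le\varepsilon n_0,\qquad\rho\le(\delta_K(g)+2\varepsilon)n_0+m\le(\delta_K(g)+3\varepsilon)n_0 .$$
Hence $\limsup r(n)/n\le\delta_K(g)+7\varepsilon$, even with doubly stochastic attention. Let $\varepsilon\to0$.

Conversely, suppose that $r(n)/n\to\delta$ along a subsequence. By the upper bound, $\delta<1$. Divide the inequality of Theorem 1 by $n$ and pass to the limit. This gives $\int_0^\delta g^2\ge\tau\int_0^1g^2$, so $\delta\ge\delta_K(g)$. ∎

### B.6 Proof of Corollary 3

The quantity $r_\kappa(n)$ is defined, since $P=\alpha I$ gives $\hat A=I$ for a suitable $\omega$. If $\hat A$ has condition number at most $\kappa$, then $0<\sigma_1\le\kappa\sigma_{n-1}$. For $r\le n-1$, Theorem 1 gives
$$(1-\tau)\,r\kappa^2\sigma_{n-1}^2\ge(1-\tau)\sum_{i\le r}\sigma_i^2\ge\tau\sum_{i>r}\sigma_i^2\ge\tau(n-1-r)\sigma_{n-1}^2 .$$
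This rearranges to $r\ge\delta_\kappa(n-1)$.

For the upper bound, take $g=\kappa$ on $[0,\delta_\kappa]$ and $g=1$ elsewhere. The threshold of this profile is $\delta_\kappa$. Theorem 2 realizes it with a doubly stochastic $A$. The singular values of $\hat A$ are then its gains and the DC value $1$, all of which lie in $[1,\kappa]$. Finally, since $\hat A\mathbf 1=\mathbf 1$, condition number one is equivalent to being all-pass. ∎

### B.7 Proof of Theorem 4

**One plane.** Let $q$ be a prime power, let $v=q^2+q+1$, and fix $\lambda\ge8q^2$. Index matrices by the $(q+1)v$ pairs $(p,L)$ with $p\in L$ in the projective plane over $\mathbb F_q$. Let $X$ and $Y$ be the $0/1$ matrices of the relations $p=p'$ and $L=L'$. The entries of $XY$ and $YX$ are $1\{p\in L'\}$ and $1\{p'\in L\}$. The incidence axioms give
$$X^2=(q+1)X,\qquad XYX=qX+\mathbf 1\mathbf 1^T,$$
and the same identities hold with $X$ and $Y$ exchanged. Put
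$$S=XY-YX,\qquad R=(q+1)(X+Y)-XY-YX .$$
Expanding gives $S^2=-qR$, $RX=vX-\mathbf 1\mathbf 1^T$ and $RY=vY-\mathbf 1\mathbf 1^T$. Thus $RS=vS$ and $S^3=-qvS$.

The matrix $S$ is skew-symmetric and $S\mathbf 1=0$. So the matrix exponential
$$U_\vartheta=\exp\!\Big(\frac{\vartheta S}{\sqrt{qv}}\Big)=I+\frac{\sin\vartheta}{\sqrt{qv}}S-\frac{1-\cos\vartheta}vR$$
is orthogonal and fixes $\mathbf 1$.

Let $E=\mathbf 1\mathbf 1^T+\lambda U_\vartheta$, $\eta=\lambda\sin\vartheta/\sqrt{qv}$ and $\rho=\lambda(1-\cos\vartheta)/v$. If $p\in L'$ and $p'\in L$, then $p=p'$ or $L=L'$. The following table therefore lists all entries of $E$.

| relation between $(p,L)$ and $(p',L')$ | entry |
|---|---|
| equal | $E_0=1+\lambda-2q\rho$ |
| exactly one of $p=p'$, $L=L'$ | $E_1=1-(q-1)\rho$ |
| $p\in L'$, $p'\notin L$ | $E_+=1+\rho+\eta$ |
| $p\notin L'$, $p'\in L$ | $E_-=1+\rho-\eta$ |
| $p\notin L'$, $p'\notin L$ | $1$ |

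Whenever these are positive, comparing entries gives
$$\log[E]=(\log E_+)XY+(\log E_-)YX+\Big(\log\frac{E_1}{E_+E_-}\Big)(X+Y)+\Big(\log\frac{E_0E_+E_-}{E_1^2}\Big)I.\tag{6}$$

Since $\lambda\ge2\sqrt{qv}$, there is a $\vartheta_1\in(0,\pi/2]$ at which $\eta=2$. On $[0,\vartheta_1]$,
$$\rho\le\frac{\lambda\sin^2\vartheta}v=\frac{q\eta^2}\lambda\le\frac1{2q}.$$
On this interval we therefore have $\lambda\le E_0\le1+\lambda$, $\frac12\le E_1\le1$ and $1\le E_+\le4$.

The continuous function $E_0E_+E_--E_1^2$ equals $\lambda$ at $\vartheta=0$. It is negative at $\vartheta_1$, where $E_-<0$. Choose $\vartheta$ at a zero. There $E_-=E_1^2/(E_0E_+)$, so all entries of $E$ lie in
$$\Big[\frac1{16(1+\lambda)},\ 1+\lambda\Big].\tag{7}$$
The last term of (6) vanishes. Hence the range of $\log[E]$ lies in the sum of the ranges of $X$ and $Y$. Each of these has dimension $v$ and contains $\mathbf 1$. It follows that $\log[E]$, with any constant added to its entries, has rank at most $2v-1$.

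**All sizes.** Put $\lambda=8n^{2/3}$. For $q=2,4,8,\dots$, the sizes $(q+1)(q^2+q+1)$ start at $21$ and have consecutive ratios below $8$. By greedy choice, $n$ is a sum of at most seven copies of each size and a remainder of at most $20$. Each $q$ that is used satisfies $q^3\le n$, and so $\lambda\ge8q^2$.

Let $U$ be the direct sum of the corresponding matrices $U_\vartheta$ and an identity matrix for the remainder. Put $E=\mathbf 1\mathbf 1^T+\lambda U$. Its entries lie in (7), and $\log[E]$ is block diagonal. Subtracting a suitable constant from $\log[E]$ gives logits $P$ with
$$\max|P_{ij}|\le\log\big(4(1+\lambda)\big)\le\tfrac23\log n+4 .$$
Using $2v\le\frac72q^2$ and summing a geometric series,
$$\operatorname{rank}P\le7\cdot\tfrac72\cdot\tfrac43\,n^{2/3}+20+1\le33n^{2/3}+21 .$$
We have $\operatorname{softmax}(P)=E/(n+\lambda)$. The choice $\omega=n/\lambda$ gives $\hat A=U$, which is orthogonal.

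If $n=(q+1)v$ for a prime power $q$, use that single plane instead. The rank is then at most $2v-1=2q^2+2q+1$. ∎
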